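\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}

\title{Backlog versus Signaling in Decentralized Video Streaming: A Worst-Case Inverse-Square Law for Macro-Diversity Helper Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decentralized video streaming policy of Bethanabhotla, Caire and Neely comes within $O(1/V)$ of a lookahead oracle with backlog $O(V)$. A network controller, in contrast, matches the one-slot oracle with a backlog of one chunk per link. We determine what is possible between these extremes. Let neighboring nodes exchange $r\ge1$ rounds of messages per slot, let the average backlog per link be at most $Q\ge4$, and let the network state change in at most a fraction $\lambda$ of the slots. Assume bounded rates, concave Lipschitz utilities and the option of dropping a chunk. With macro-diversity, the best worst-case utility gap per helper to the one-slot oracle is $\Theta(\lambda/(Qr^2))$. i) The upper bound holds on every graph and every sample path, and is attained by a policy that sends one real number per link and direction in each round. ii) The lower bound holds on rings, for a constant bit-rate video and a finite Markov channel chosen according to $r$, $Q$ and $\lambda$. It applies to every causal policy, even one that knows the channel law and the entire past and sends messages of unlimited size. iii) With unique association, the worst-case gap is $\Omega(\lambda/r)$ for every finite backlog, and this order is attained on rings when $\lambda=1$.
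\end{abstract}

\section{Introduction}\label{sec:intro}

In a dense small-cell network, a video user can usually be served by several fixed stations, called \emph{helpers}. Overlapping coverage allows load to be passed from cell to cell, but it also couples the decisions of helpers that are far apart. There are two ways to resolve this coupling. The nodes can exchange messages until they agree on a good allocation. They can also act on local information and let the transmission queues absorb the disagreement. The first option costs signaling and the second costs backlog.

Bethanabhotla, Caire and Neely \cite{bcn} take the second option. Using the drift plus penalty (DPP) method \cite{neelybook,universal}, they obtain a policy whose utility is within $O(1/V)$ of a $T$-slot lookahead oracle on an arbitrary sample path, with backlog $O(V)$. When a user may receive from several helpers at once (\emph{macro-diversity}), each helper schedules on its own. When it may not (\emph{unique association}), their policy calls for a network controller. For $T=1$ the oracle needs no knowledge of the future: it is just a controller that sees the current state everywhere, and it needs almost no backlog. Against this benchmark, any unavoidable tradeoff is a cost of decentralization alone. This paper asks whether the $[O(1/V),O(V)]$ tradeoff is unavoidable in this sense, and how much of it additional signaling can remove.

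Better tradeoffs are known under restrictions on the state process. For i.i.d.\ states and suitable regularity conditions, the backlog can be logarithmic in the inverse gap \cite{superfast}. Momentum across slots helps for stationary channels and strongly concave utilities \cite{heavyball,liu}. For static networks, Yu and Neely \cite{yuneely} obtain a vanishing gap with bounded queues and local messages; see also \cite{wangshroff}. Accelerated backpressure \cite{abp} uses a tunable number of hops of information to approximate a Newton step, and is proved to stabilize the queues. Under matching constraints and static channels, $O(k)$ rounds per slot achieve a fraction $k/(k+2)$ of the capacity region \cite{sbs}.

On the converse side, Liang and Modiano \cite{liang} prove that cumulative regret plus backlog is $\Omega(T)$ against an adversary constrained over windows of $T$ slots. This bound does not grow with the horizon, so it leaves the long-run gap unconstrained. Delayed state information is known to shrink the stability region \cite{ying}. Lower bounds for local algorithms \cite{py,kmw} and for decentralized convex optimization \cite{arjevani,scaman} concern one fixed problem, with no queues to carry errors from one slot to the next. We know of no earlier result, in either direction, that gives the joint dependence on backlog and signaling established here.

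{\bf Contributions:} We use the model of \cite{bcn}, with bounded rates, concave Lipschitz utilities and a null quality level. We allow $r$ rounds of neighbor-to-neighbor messages per slot, and write $\lambda$ for a bound on the fraction of slots in which the state changes.

i) For macro-diversity, we give a policy that keeps every queue at or below $V+3$ and whose gap per helper to the one-slot oracle is at most $4\lambda/(r(r+1)V)$. Neither bound depends on the size or the degrees of the network. The policy also retains an $O(T/V)$ gap to every $T$-slot oracle. It combines the method of multipliers \cite{rockafellar} with Nesterov's acceleration \cite{nesterov} in the form given in \cite{at,tseng}. This combination is known for a fixed convex program \cite{lan}. Here the program changes over time, and we show that the error of the inner iterations is paid only once per change.

ii) We prove a matching converse, which is the main result. For each $r$, $Q$ and $\lambda$ we construct a ring on which a controller can serve every chunk, while every $r$-round policy with average backlog at most $Q$ drops a fraction $\Omega(\lambda/(Qr^2))$ of the chunks. Hence no policy with a bounded number of rounds improves the worst-case order of the tradeoff in \cite{bcn}, even for $T=1$. With more rounds, the backlog can be reduced by a factor of order $r^2$ and by no more.

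iii) For unique association, we show that a worst-case gap $\Omega(\lambda/r)$ remains for every finite backlog. Thus backlog can replace signaling under one physical layer of \cite{bcn} and cannot under the other.

Section \ref{sec:model} sets up the model. Section \ref{sec:policy} formulates the problem and presents the policy and its guarantee. Section \ref{sec:converse} contains the lower bounds, and Section \ref{sec:disc} discusses their scope. Proofs are given in the Appendices.

\section{System Model}\label{sec:model}

Time is slotted, $t=0,1,\ldots$. The network is a finite bipartite graph with users $\Uc$, helpers $\Hc$ and links $\Ec$. We write $\Nc(u)\ne\emptyset$ and $\Nc(h)$ for neighborhoods, and assume that the helpers in $\Nc(u)$ hold the file of user $u$. Distances are counted in links, and $[a]^+=\max\{a,0\}$.

In slot $t$, user $u$ requests one chunk at a level $m_u(t)$ from a finite set. Level $m$ has size $B_u(m,t)$ and quality $D_u(m,t)$. As in the proof of the main theorem of \cite{bcn}, there is a \emph{null level} of zero size and zero quality. Choosing it is called \emph{dropping} the chunk. The user asks helper $h$ for $R_{hu}(t)\ge0$ bits, where $\sum_{h\in\Nc(u)}R_{hu}(t)=B_u(m_u(t),t)$. Its utility is a concave non-decreasing function $\phi_u$ of its average quality.

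\subsection{Wireless transmission channel}

Link $(h,u)$ has peak rate $C_{hu}(t)\ge0$, measured in bits per slot. Helper $h$ gives it a share $x_{hu}(t)$ of the slot, which yields the service $\mu_{hu}(t)=C_{hu}(t)x_{hu}(t)$. We put $\mu_u(t)=\sum_h\mu_{hu}(t)$. Under macro-diversity the vector of shares is any point of
\[
\Xc=\Big\{x\in\mathbb{R}_+^{\Ec}:\ \sum_{u\in\Nc(h)}x_{hu}\le1\ \ \forall\,h\in\Hc\Big\}.
\]
Under unique association it must be the incidence vector of a matching. Macro-diversity is assumed except in Section \ref{sec:unique}.

We normalize bits, quality and utility so that, for all $u$, $m$ and $t$,
\begin{equation}\label{norm}
0\le D_u(m,t)\le B_u(m,t)\le1,\qquad \sum_{h\in\Nc(u)}C_{hu}(t)\le1,\qquad \phi_u\text{ is 1-Lipschitz on }[0,1].
\end{equation}
This is a choice of units whenever chunk sizes, total rates per user, quality per bit and utility slopes are bounded. For example, it covers $\log(D_0+D)$ with $D_0>0$ after scaling.

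\begin{remark}\label{rem:phy}
\emph{Rates and path gains.} In \cite{bcn} the rates are derived from path gains, with interference treated as noise. For a user with two helpers received at mean powers $a$ and $b$, they are proportional to $\Psi(a,b)$ and $\Psi(b,a)$, where $\Psi(a,b)=\E\log(1+a|s|^2/(1+b|s'|^2))$ and $s,s'$ are Rayleigh fading coefficients. The function $\Psi$ is continuous, $\Psi(0,b)=0$, and $\Psi(1,b)\ge\Psi(1,1)$ for $b\le1$. By the Poincar\'e--Miranda theorem, every pair in $[0,\Psi(1,1)]^2$ arises from some $(a,b)\in[0,1]^2$. Every user in our lower bounds has two helpers, so these examples are realizable in that physical model, for a suitable unit of bits. \hfill$\lozenge$
\end{remark}

\subsection{Transmission queues, network state and signaling}

The queues start empty and evolve as
\begin{equation}\label{queue}
Q_{hu}(t+1)=[Q_{hu}(t)-\mu_{hu}(t)]^++R_{hu}(t).
\end{equation}

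\begin{defn}
The state at user $u$ is $\omega_u(t)=(\{C_{hu}(t)\}_{h\in\Nc(u)},B_u(\cdot,t),D_u(\cdot,t))$, and $\omega(t)=\{\omega_u(t)\}_{u\in\Uc}$. It is an arbitrary deterministic sequence or random process, unaffected by the policy and independent of the policy's random choices. Its \emph{change frequency} is $\limsup_n\frac1n\sum_{t=1}^{n}\PP(\omega(t)\ne\omega(t-1))$. \hfill$\lozenge$
\end{defn}

Every state process has change frequency at most $1$, so the case $\lambda=1$ imposes no restriction.

\begin{defn}
In an \emph{$r$-round policy}, each node starts slot $t$ knowing the current rates of its own links, and each user also knows its current levels. There follow $r$ rounds. In each round, every helper sends a message to each of its users and receives a reply. The helpers then fix their shares and announce them to their users, who place their requests. Nodes may know the graph, keep unlimited memory and share a random seed. \hfill$\lozenge$
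\end{defn}

The lower bounds hold for the following larger class.

\begin{defn}\label{def:local}
A policy is \emph{$r$-local} if the shares of each helper $h$ in slot $t$ are a function of a random seed, the whole past $\omega(0),\ldots,\omega(t-1)$, and the current states $\omega_u(t)$ of the users within distance $2r+1$ of $h$. The requests may be any function of the seed and of $\omega(0),\ldots,\omega(t)$. These functions may depend on the law of the state process. \hfill$\lozenge$
\end{defn}

Information travels two links per round, so every $r$-round policy is $r$-local. The macro-diversity policy of \cite{bcn} is $0$-local.

\section{Problem Formulation and Scheduling Policy}\label{sec:policy}

We use the benchmark of \cite{bcn,universal}. Frame $j$ consists of the slots $jT,\ldots,(j+1)T-1$. Let $\phi_j^{\rm opt}$ be the optimal value, over feasible levels, requests and shares in this frame, of
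\begin{equation}\label{oracle}
\text{maximize}\ \ \sum_{u\in\Uc}\phi_u\Big(\frac1T\sum_tD_u(m_u(t),t)\Big)\quad\text{subject to}\ \ \sum_t\big(R_{hu}(t)-\mu_{hu}(t)\big)\le0\ \ \forall\,(h,u)\in\Ec.
\end{equation}
For a given policy let $\overline D_u(n)=\frac1n\sum_{t<n}\E D_u(m_u(t),t)$. Its gap per helper and its average backlog per link are
\begin{align*}
\gap_T&=\limsup_{F\to\infty}\frac1{|\Hc|}\Big[\frac1F\sum_{j<F}\E\phi_j^{\rm opt}-\sum_{u\in\Uc}\phi_u\big(\overline D_u(FT)\big)\Big],\\
\overline Q&=\limsup_{n\to\infty}\frac1{n|\Ec|}\sum_{t=1}^{n}\sum_{(h,u)\in\Ec}\E Q_{hu}(t).
\end{align*}
The quantity we wish to determine is
\[
\epsilon^*(r,Q,\lambda)=\sup\ \inf\ \gap_1 .
\]
The supremum is over networks, utilities and state processes that satisfy (\ref{norm}) and have change frequency at most $\lambda$. The infimum is over $r$-round policies with $\overline Q\le Q$.

\begin{remark}\label{rem:central}
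\emph{On the one-slot benchmark.} A controller that observes $\omega(t)$ can solve (\ref{oracle}) with $T=1$ in every slot. Then $R_{hu}(t)\le\mu_{hu}(t)$, so $Q_{hu}(t+1)\le\max\{Q_{hu}(t),\mu_{hu}(t)\}\le1$. Also $\gap_1\le0$, by Jensen's inequality. A positive value of $\epsilon^*$ is therefore due to limited signaling. \hfill$\lozenge$
\end{remark}

\subsection{Dynamic scheduling policy}\label{sec:alg}

The policy has parameters $V>0$ and $r\ge1$. It does not use $\lambda$, $T$ or any statistics. User $u$ keeps two virtual queues $Z_u(t)$ and $\Theta_u(t)$. Each helper keeps its own block of a vector $z(t)\in\Xc$. All of these start at zero.

For a probability distribution $\pi$ on the current levels of user $u$, let $b(\pi)$ be the mean size and $d(\pi)$ the mean quality. Given an offered rate $\mu$, the user's \emph{local problem} is to minimize
\begin{equation}\label{local}
\Lambda_u(\pi,\gamma;\mu)=\tfrac12\big([Z_u(t)+b(\pi)-\mu]^+\big)^2+\tfrac12\big([\Theta_u(t)+\gamma-d(\pi)]^+\big)^2-V\phi_u(\gamma)
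\end{equation}
over $\pi$ and $\gamma\in[0,1]$. This is a convex problem, and ties are broken by a fixed rule. Let $f_u(\mu)$ be the minimum. We call $P_u(\mu)=[Z_u(t)+b(\pi)-\mu]^+$, evaluated at the minimizer, the user's \emph{price}.

\subsubsection{Control actions at the helper nodes}
Set $x^0=z^0=z(t)$. In round $k=1,\ldots,r$, with $\theta_k=2/(k+1)$, the nodes compute
\begin{equation}\label{rounds}
\begin{aligned}
y^k&=(1-\theta_k)x^{k-1}+\theta_kz^{k-1},\\
g^k_{hu}&=C_{hu}(t)\,P_u\Big(\sum\nolimits_{h'}C_{h'u}(t)\,y^k_{h'u}\Big),\\
z^k&=\Pi_{\Xc}\big(z^{k-1}+\tfrac k2\,g^k\big),\\
x^k&=(1-\theta_k)x^{k-1}+\theta_kz^k .
\end{aligned}
\end{equation}
That is, helper $h$ sends the tentative share $y^k_{hu}$ to user $u$, and the user replies with its price. The Euclidean projection $\Pi_\Xc$ splits into one projection per helper. After round $r$ the helpers use the shares $x(t)=x^r$ and store $z(t+1)=z^r$.

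\subsubsection{Control actions at the user nodes}
User $u$ solves (\ref{local}) for its actual rate $\mu_u(t)$ and obtains $(\pi_u(t),\gamma_u(t))$. With $b_u(t)=b(\pi_u(t))$ and $d_u(t)=d(\pi_u(t))$, it sets
\begin{equation}\label{virtual}
Z_u(t+1)=[Z_u(t)+b_u(t)-\mu_u(t)]^+,\qquad\Theta_u(t+1)=[\Theta_u(t)+\gamma_u(t)-d_u(t)]^+ .
\end{equation}
Everything so far is a deterministic function of the states.

Next the user draws a level. Let
\[
\xi_u(t)=\sum_{\tau<t}\big(B_u(m_u(\tau),\tau)-b_u(\tau)\big)
\]
be its accumulated rounding error. The user keeps track of the distribution $\nu$ of $\xi_u(t)$ with respect to its own random choices, which has finite support. If the realized error is $\xi$, it draws a \emph{rank} uniformly between $\nu((-\infty,\xi))$ and $\nu((-\infty,\xi])$. It lists the levels from the largest size to the smallest, and divides $[0,1]$ into consecutive intervals whose lengths are their probabilities under $\pi_u(t)$. The level $m_u(t)$ is the one whose interval contains the rank.

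Finally the user splits the chunk by water-filling:
\begin{equation}\label{water}
R_{hu}(t)=\big[w-[Q_{hu}(t)-\mu_{hu}(t)]^+\big]^+ ,
\end{equation}
with $w$ chosen so that the requests add up to $B_u(m_u(t),t)$.

\subsection{Derivation of the scheduling policy}

Let $L(t)=\frac12\sum_u(Z_u(t)^2+\Theta_u(t)^2)$ and $G_t(x)=\sum_uf_u(\sum_hC_{hu}(t)x_{hu})$. By (\ref{local}) and (\ref{virtual}),
\begin{equation}\label{exact}
L(t+1)-V\sum_u\phi_u(\gamma_u(t))=G_t(x(t)).
\end{equation}
The DPP method minimizes an upper bound on such an expression in which the second-order terms are replaced by a constant. This decouples the helpers, and the constant is the source of the $O(1/V)$ gap. The rounds (\ref{rounds}) instead apply the accelerated gradient method of \cite{at,tseng} to $G_t$ itself. The standard estimate for that method takes the following form.

\begin{lemma}\label{lem:acc}
For every $t$ and every $x\in\Xc$,
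\[
G_t(x(t))\le G_t(x)+\frac2{r(r+1)}\big(\|z(t)-x\|^2-\|z(t+1)-x\|^2\big).
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:lem}.\end{IEEEproof}

The error terms telescope as long as the comparison point $x$ stays fixed, even though $G_t$ changes with the queues. This is why the helpers carry $z^r$ into the next slot.

Drawing the levels independently would let $\xi_u(t)$ wander like a random walk. The rank rule prevents this by giving the largest chunks to the outcomes with the smallest error. It applies the greedy principle of list scheduling \cite{graham} across outcomes, and is related to online dependent rounding \cite{nsw}.

\begin{lemma}\label{lem:bdd}
For every state sequence and all $u$ and $t$: (a) $Z_u(t)\le V$ and $\Theta_u(t)\le V$; (b) $m_u(t)$ has distribution $\pi_u(t)$, and $|\xi_u(t)|\le1$ almost surely; (c) $Q_{hu}(t)\le V+3$ almost surely for all $h\in\Nc(u)$.
\end{lemma}
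\begin{IEEEproof}See Appendix \ref{app:lem}.\end{IEEEproof}

\subsection{Performance guarantee}

\begin{thm}\label{thm:up}
Assume macro-diversity and (\ref{norm}). On every network, and for every state process with change frequency at most $\lambda$, the $r$-round policy of Section \ref{sec:alg} keeps all queues at or below $V+3$ and satisfies
\begin{equation}\label{up1}
\gap_1\le\frac{4\lambda}{r(r+1)V}.
\end{equation}
Moreover, for every $T\ge1$,
\begin{equation}\label{upT}
\gap_T\le\frac1V\Big(\frac{2(T-1)|\Uc|}{|\Hc|}+\frac4{r(r+1)}\Big).
\end{equation}
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:up}.\end{IEEEproof}

Bound (\ref{upT}) recovers the tradeoff of \cite[Theorem 1]{bcn}. At $\lambda=0$, bound (\ref{up1}) gives zero gap with bounded queues, as obtained for static networks in \cite{yuneely}.

\section{Lower Bounds}\label{sec:converse}

A \emph{ring} of size $N$ has $N$ helpers and $N$ users, indexed modulo $N$, with helper $i$ linked to users $i$ and $i+1$. In both lower bounds, $\ell=r+2$ and $N$ is any positive multiple of $2\ell$. The symbol $\equiv$ denotes congruence modulo $2\ell$. All users watch a constant bit-rate video with one non-null level, whose size and quality equal $B_0=1/3$. The \emph{drop rate} of a policy is the lower limit of the expected fraction of dropped chunks, over all users and the first $n$ slots, as $n\to\infty$.

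\subsection{Macro-diversity}

Fix integers $r\ge0$ and $Q\ge1$, and fix $\lambda\in(0,1]$. Put
\[
M=960\,\ell Q,\qquad\eta=\frac1{60\,\ell M},\qquad\beta=\frac{3\lambda}{2M(M+2)} .
\]
Let $K(t)$, $t\ge-1$, be a birth--death chain of Moran type on $\{0,\ldots,M\}$, started from the uniform distribution. From state $K$ it moves up with probability $\beta(K+1)(M-K)$, moves down with probability $\beta K(M-K+1)$, and otherwise stays. Define
\[
W(t)=1+\frac{K(t)}M,\qquad J(t)=1\{K(t)\ne K(t-1)\},\qquad\kappa(t)=\frac{B_0-\eta J(t)}2 .
\]
The peak rates are
\begin{equation}\label{rates}
C_{i,i}(t)=\kappa(t)\big(1+\rho_i(t)\big),\quad C_{i,i+1}(t)=\kappa(t)\Big(1+\frac1{\rho_i(t)}\Big),\qquad
\rho_i(t)=\begin{cases}W(t)&i\equiv0,\\1/W(t-1)&i\equiv\ell,\\1&\text{otherwise.}\end{cases}
\end{equation}
Each rate is at most $1/2$, so the rate condition in (\ref{norm}) holds.

The number $\rho_i$ is an exchange rate: by taking one bit away from user $i+1$, helper $i$ can give $\rho_i$ more bits to user $i$. We describe its decision by the \emph{shift} $s_i(t)=\kappa(t)-\mu_{i,i+1}(t)$. Over one period of the ring, the exchange rates multiply to $W(t)/W(t-1)$. When the chain moves, the rates dip and each user is $\eta$ bits short. The shortage can be made up by shifting airtime around the ring in the right direction. The helpers $i\equiv\ell$ see that the chain has moved, but are too far from the helpers $i\equiv0$ to see which way.

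To account for this loss, give user $i$ the weight $p_i(t)=W(t)$ if $i$ is congruent to one of $1,\ldots,\ell$, and $p_i(t)=1$ otherwise.

\begin{lemma}\label{lem:ring}
The construction has the following properties.

(a) The state $\omega(t)$ is a stationary, irreducible and aperiodic finite Markov chain, with change frequency at most $\lambda$. Moreover, $\E J(t)=\lambda/2$ and $\big|\E[W(t+1)-W(t)\mid K(t)]\big|\le\beta$.

(b) In every slot, some $x\in\Xc$ gives every user a rate of at least $B_0$.

(c) For every choice of shares in $\Xc$, we have $|s_i(t)|/W(t-1)\le1/6$ for $i\equiv\ell$, and
\begin{equation}\label{value}
\sum_ip_i(t)\mu_i(t)\le2\kappa(t)\sum_ip_i(t)+\sum_{i\equiv\ell}\frac{s_i(t)}{W(t-1)}\big(W(t)-W(t-1)\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:low}.\end{IEEEproof}

By (b), a controller never needs to drop a chunk. By (a), the weights are nearly a martingale, and the proof of the next theorem is a no-arbitrage argument. A local policy gains little by guessing the next move of $W$, and little by holding backlog while $W$ moves. Per user and slot, the shortage is of order $\lambda/(\ell M)$, while a backlog $Q$ recovers at most order $\lambda Q/M^2$. Taking $M$ of order $\ell Q$ leaves a loss of order $\lambda/(\ell^2Q)$.

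\begin{thm}\label{thm:low}
Let $r\ge0$ and $Q\ge1$ be integers, let $\lambda\in(0,1]$, and put $c_0=1/460800$. On the ring with rates (\ref{rates}), every $r$-local policy with $\overline Q\le Q$ has drop rate at least $3c_0\lambda/((r+2)^2Q)$. If every $\phi_u$ has slope at least $\sigma>0$ on $[0,B_0]$, then for every $T\ge1$,
\[
\gap_T\ge\frac{\sigma\,c_0\,\lambda}{(r+2)^2\,Q}.
\]
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:low}.\end{IEEEproof}

\begin{cor}\label{cor:law}
Under macro-diversity, for all integers $r\ge1$ and $Q\ge4$ and all $\lambda\in(0,1]$,
\[
\frac{c_0\,\lambda}{(r+2)^2\,Q}\le\epsilon^*(r,Q,\lambda)\le\frac{4\lambda}{r(r+1)(Q-3)} .
\]
Thus $\epsilon^*(r,Q,\lambda)=\Theta(\lambda/(Qr^2))$, with absolute constants.
\end{cor}
\begin{IEEEproof}
Apply Theorem \ref{thm:low} with $\phi_u(D)=D$, and Theorem \ref{thm:up} with $V=Q-3$.
\end{IEEEproof}

\subsection{Unique association}\label{sec:unique}

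Under macro-diversity, two helpers that choose the same user both deliver bits, and the queues let the network return the surplus later. Under unique association such a disagreement wastes airtime. The next result adapts the familiar indistinguishability argument for paths and cycles \cite{linial}. Its second part is a standard cutting argument, with the same order of loss as in \cite{sbs}.

\begin{thm}\label{thm:unique}
Assume unique association.

(a) Let $r\ge0$, $\lambda\in(0,1]$ and $\phi_u(D)=D$. On every ring whose size is a multiple of $2(r+2)$, there is an i.i.d.\ state process satisfying (\ref{norm}), with change frequency at most $\lambda$, such that the one-slot oracle drops no chunk, while every $r$-local policy with $\overline Q<\infty$ has $\gap_T\ge\lambda/(24(r+2))$ for every $T$.

(b) For every ring and every $r\ge1$, there is an $r$-round policy with all queues at most $1$ and $\gap_1\le4/(r+1)$, for all utilities and state processes satisfying (\ref{norm}).
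\end{thm}
\begin{IEEEproof}See Appendix \ref{app:unique}.\end{IEEEproof}

\section{Discussion and Conclusions}\label{sec:disc}

Under macro-diversity, backlog and signaling enter the worst-case gap through the product $Qr^2$. A gap $\epsilon\le\lambda$ can be reached with one round and backlog $O(\lambda/\epsilon)$, or with constant backlog and $O(\sqrt{\lambda/\epsilon})$ rounds, whatever the size of the network. Longer messages, knowledge of the channel law and free access to the global past improve the worst-case gap by at most a constant factor.

The experiments in \cite{bcn} show little difference in performance between the two physical layers, and the authors identify decentralized scheduling as the main benefit of macro-diversity. Our results quantify that benefit. On the example of Theorem \ref{thm:unique}(a), a controller achieves the same utility under both layers. With a fixed number $r\ge1$ of rounds and growing backlog, the loss tends to zero under macro-diversity and stays bounded away from zero under unique association.

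The results have several limits. The converse is a worst-case statement: the chain has order $(r+2)Q$ states, and a fixed state process may admit a faster decay in $Q$. The constants in Corollary \ref{cor:law} are far apart and have not been optimized. Tightness in $r$ is claimed only against the one-slot oracle. Our policy sends real-valued messages whose airtime is not charged. It also shares slots among users and splits chunks among helpers, which the model of \cite{bcn} permits but the policy of \cite{bcn} avoids. Finally, as in \cite[Theorem 1]{bcn}, the guarantees concern requested quality and backlog, and not playback deadlines.

\appendices

\section{Proof of Lemmas \ref{lem:acc} and \ref{lem:bdd}}\label{app:lem}

\emph{Proof of Lemma \ref{lem:acc}.} The function $\Lambda_u$ is jointly convex in $(\pi,\gamma,\mu)$, so $f_u$ is convex on $\mathbb R$. The derivative of $a\mapsto\frac12([a]^+)^2$ is 1-Lipschitz. Using the minimizer for $\mu$ as a candidate for $\mu'$, we get
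\[
f_u(\mu')\le f_u(\mu)-P_u(\mu)(\mu'-\mu)+\tfrac12(\mu'-\mu)^2 .
\]
Together with convexity, this shows that $f_u$ is differentiable with $f_u'=-P_u$. Hence $G_t$ is convex and $\nabla G_t(y^k)=-g^k$. By Cauchy--Schwarz and (\ref{norm}), $\sum_u(\sum_hC_{hu}v_{hu})^2\le\|v\|^2$ for every $v$. So the linearization $\hat G_k(x)=G_t(y^k)-\langle g^k,x-y^k\rangle$ satisfies
\begin{equation}\label{sandwich}
\hat G_k(x)\le G_t(x)\le\hat G_k(x)+\tfrac12\|x-y^k\|^2 .
\end{equation}

Let $\alpha_k=k/2$ and $A_k=k(k+1)/4$. Then $A_k=A_{k-1}+\alpha_k$, $\theta_k=\alpha_k/A_k$ and $A_k\theta_k^2\le1$. The point $z^k$ minimizes the 1-strongly convex function $\alpha_k\hat G_k(z)+\frac12\|z-z^{k-1}\|^2$ over $\Xc$. Therefore, for $x\in\Xc$,
\begin{equation}\label{threepoint}
\alpha_k\hat G_k(z^k)+\tfrac12\|z^k-z^{k-1}\|^2\le\alpha_k\hat G_k(x)+\tfrac12\|x-z^{k-1}\|^2-\tfrac12\|x-z^k\|^2 .
\end{equation}
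Since $x^k-y^k=\theta_k(z^k-z^{k-1})$, inequalities (\ref{sandwich}) and (\ref{threepoint}) give
\begin{align*}
A_kG_t(x^k)&\le A_{k-1}\hat G_k(x^{k-1})+\alpha_k\hat G_k(z^k)+\tfrac12\|z^k-z^{k-1}\|^2\\
&\le A_{k-1}G_t(x^{k-1})+\alpha_kG_t(x)+\tfrac12\|x-z^{k-1}\|^2-\tfrac12\|x-z^k\|^2 .
\end{align*}
Sum over $k=1,\ldots,r$, use $A_0=0$, and divide by $A_r$. \hfill$\blacksquare$

\emph{Proof of Lemma \ref{lem:bdd}.} Fix the state sequence and a user, and omit the user index.

(a) We use induction on $t$. Suppose $\Theta(t+1)>V\ge\Theta(t)$. Then $\gamma(t)>0$. Since $\phi$ is 1-Lipschitz, decreasing $\gamma$ changes $\Lambda$ at a rate of at most $V-\Theta(t+1)<0$, which contradicts optimality. So $\Theta(t+1)\le V$.

Now suppose $Z(t+1)>V\ge Z(t)$. Then $b(t)>0$. Mix $\pi(t)$ with a small mass on the null level. The derivative of $\Lambda$ with respect to this mass is
\[
-Z(t+1)b(t)+\Theta(t+1)d(t)\le(V-Z(t+1))\,b(t)<0,
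\]
because $d(t)\le b(t)$. This is again a contradiction.

(b) The rank is uniform on $[0,1]$, so $m(t)$ has distribution $\pi(t)$. It follows that $\E\xi(t)=0$ for all $t$. We show by induction that the support of $\xi(t)$ has diameter at most $1$, which then gives $|\xi(t)|\le1$. Let $(\xi,B)$ and $(\xi',B')$ be two values of the pair $(\xi(t),B(m(t),t))$ that have positive probability, with $\xi\le\xi'$. The resulting values of $\xi(t+1)$ differ by $(\xi'-\xi)-(B-B')$. If $\xi=\xi'$, this lies in $[-1,1]$. If $\xi<\xi'$, the first outcome has the smaller rank, so $B\ge B'$. Both $\xi'-\xi$ and $B-B'$ then lie in $[0,1]$, and their difference lies in $[-1,1]$.

(c) Put $Q^*=V+3$, $\Delta=|\Nc(u)|$ and $Q_h'(t)=[Q_h(t)-\mu_h(t)]^+$. Suppose that $t+1$ is the first time at which one of the user's queues exceeds $Q^*$. Then the level $w$ in (\ref{water}) exceeds $Q^*$ in slot $t$, so $\sum_hQ_h(t+1)>\Delta Q^*$.

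Let $t_0\le t$ be the last slot in which some $Q'_h$ is zero. It exists because the queues start empty. Then $\sum_hQ_h(t_0+1)\le(\Delta-1)Q^*+1$. In slots $t_0+1,\ldots,t$ no service is wasted, so the total backlog changes by
\[
\sum_{\tau=t_0+1}^{t}\big(b(\tau)-\mu(\tau)\big)+\xi(t+1)-\xi(t_0+1)\le Z(t+1)-Z(t_0+1)+2\le V+2 .
\]
Hence $\sum_hQ_h(t+1)\le\Delta Q^*$, a contradiction. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:up}}\label{app:up}

The queue bound is Lemma \ref{lem:bdd}(c). For the gap, fix a state sequence and let $n=FT$. In each frame take an optimal solution of (\ref{oracle}), using the same solution for frames with the same states. Denote its shares, sizes, qualities and user rates by $x^*(t)$, $B_u^*(t)$, $D_u^*(t)$ and $\mu_u^*(t)$. Let $\gamma_u^*$ be the average of $D_u^*$ over the frame, and put
\[
a_u(t)=B^*_u(t)-\mu_u^*(t),\qquad c_u(t)=\gamma_u^*-D_u^*(t).
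\]
These numbers lie in $[-1,1]$, and each sequence has a non-positive sum over the frame.

Let $e_t$ be the error term in Lemma \ref{lem:acc} for $x=x^*(t)$. To bound $G_t(x^*(t))$, use the oracle's level and $\gamma_u^*$ as a candidate in (\ref{local}). With (\ref{exact}), this gives, for $t$ in frame $j$,
\begin{equation}\label{onestep}
L(t+1)-V\sum_u\phi_u(\gamma_u(t))\le\frac12\sum_u\Big(\big([Z_u(t)+a_u(t)]^+\big)^2+\big([\Theta_u(t)+c_u(t)]^+\big)^2\Big)-V\phi_j^{\rm opt}+e_t .
\end{equation}
Write the first term on the right as $L(t)+\zeta_t$. We claim that the sum of $\zeta_t$ over a frame is at most $2|\Uc|T(T-1)$.

If $T=1$, then $a_u(t)\le0$ and $c_u(t)=0$, so $\zeta_t\le0$. If $T\ge2$, use $\frac12([Z+a]^+)^2\le\frac12Z^2+Za+\frac12$. Since $Z_u$ changes by at most $1$ per slot, $Z_u(t)a_u(t)\le Z_u(jT)a_u(t)+(t-jT)$. Thus $Z_u$ contributes at most $T(T-1)/2+T/2=T^2/2$ over the frame, and so does $\Theta_u$. The claim follows from $T^2\le2T(T-1)$.

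Sum (\ref{onestep}) over $t<n$ and use $L(0)=0\le L(n)$:
\begin{equation}\label{summed}
\frac1F\sum_{j<F}\phi_j^{\rm opt}-\frac1n\sum_{t<n}\sum_u\phi_u(\gamma_u(t))\le\frac1V\Big(2|\Uc|(T-1)+\frac1n\sum_{t<n}e_t\Big).
\end{equation}
The squared diameter of $\Xc$ is at most $2|\Hc|$. Over any run of slots on which $x^*(t)$ is constant, the $e_t$ telescope to at most $4|\Hc|/(r(r+1))$. There are at most $n$ runs. For $T=1$, the number of runs is at most one plus the number of state changes, whose expectation is at most $\lambda n+o(n)$.

Finally, (\ref{virtual}) and Lemma \ref{lem:bdd}(a) give $\sum_{t<n}d_u(t)\ge\sum_{t<n}\gamma_u(t)-V$. By Lemma \ref{lem:bdd}(b), $\overline D_u(n)=\frac1n\sum_{t<n}\E d_u(t)$. Since $\phi_u$ is concave, non-decreasing and 1-Lipschitz,
\[
\phi_u(\overline D_u(n))\ge\frac1n\sum_{t<n}\E\phi_u(\gamma_u(t))-\frac Vn .
\]
Take expectations in (\ref{summed}), divide by $|\Hc|$ and let $F\to\infty$. This proves (\ref{up1}) and (\ref{upT}). \hfill$\blacksquare$

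\section{Proof of Lemma \ref{lem:ring} and Theorem \ref{thm:low}}\label{app:low}

\emph{Proof of Lemma \ref{lem:ring}.} (a) The probability of moving from state $K$ is
\[
\beta\big(2K(M-K)+M\big)\le\beta M(M+2)/2=3\lambda/4<1 .
\]
The transitions $K\to K+1$ and $K+1\to K$ have the same positive probability. So the chain is irreducible and aperiodic, and the uniform distribution is stationary. Under it, $K(M-K)$ has mean $M(M-1)/6$, which gives $\E J(t)=\beta M(M+2)/3=\lambda/2$. The drift of $K$ is $\beta(M-2K)$, so the drift of $W$ is at most $\beta$ in absolute value.

The state $\omega(t)$ is a one-to-one function of $(K(t-1),K(t))$, because $\rho_i=C_{i,i}/C_{i,i+1}$. It is therefore a Markov chain with the stated properties. It can differ from $\omega(t-1)$ only if $J(t)=1$ or $J(t-1)=1$, which has probability at most $\lambda$.

For the other two parts, fix a slot and write $W=W(t)$ and $W'=W(t-1)$. The airtime constraint of helper $i$ is $\mu_{i,i}+\rho_i\mu_{i,i+1}\le\kappa(1+\rho_i)$. Hence the feasible services are exactly those with
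\[
s_i\in[-\kappa/\rho_i,\ \kappa],\qquad\mu_{i,i+1}=\kappa-s_i,\qquad0\le\mu_{i,i}\le\kappa+\rho_is_i .
\]
The rate of user $i$ satisfies
\begin{equation}\label{userrate}
\mu_i\le2\kappa+\rho_is_i-s_{i-1},
\end{equation}
with equality if helper $i$ uses its whole slot.

(b) If $J(t)=0$, take all $s_i=0$. If $J(t)=1$, then $|W-W'|=1/M$, and we need $\rho_is_i-s_{i-1}\ge\eta$ for all $i$. Define $s$ with period $2\ell$ by
\[
s_0=\tfrac1{20}\,\mathrm{sgn}(W-W'),\qquad s_i=(s_{i-1}+\eta)/\rho_i\quad(1\le i<2\ell).
\]
The requirement holds with equality for $i\not\equiv0$. Moreover, $s_{2\ell-1}=W'(s_0+\ell\eta)+(\ell-1)\eta$, so
\[
\rho_0s_0-s_{2\ell-1}=(W-W')s_0-(W'+1)\ell\eta+\eta\ge\frac1{20M}-3\ell\eta+\eta=\eta .
\]
It remains to check the ranges. We have $\kappa\ge0.16$ and $\ell\eta\le1/60$. For $i\equiv0$, $|s_i|=0.05\le\kappa/2$ and $\rho_i\le2$. For $i\not\equiv0$, $|s_i|\le2(0.05+\ell\eta)+\ell\eta\le0.15\le\kappa$ and $\rho_i\le1$.

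(c) Multiply (\ref{userrate}) by $p_i$ and sum over the ring. The coefficient of $s_i$ is $p_i\rho_i-p_{i+1}$. For $i\equiv0$ it is $W-W=0$. For $i\equiv\ell$ it is $W/W'-1$. For all other $i$ it is zero, since $\rho_i=1$ and $p_i=p_{i+1}$. This proves (\ref{value}). For $i\equiv\ell$ we have $s_i\in[-\kappa W',\kappa]$, so $|s_i|/W'\le\kappa\le1/6$. \hfill$\blacksquare$

\emph{Proof of Theorem \ref{thm:low}.} Let $\Fc_t$ be generated by the seed and $K(-1),\ldots,K(t)$. Let $Q_i(t)$ be the sum of the two queues of user $i$, and note that $Q_i(t+1)$ is $\Fc_t$-measurable. Let $\delta_i(t)=B_0-B_i(m_i(t),t)\ge0$ be the number of bits that user $i$ drops. Define
\[
q(t)=\sum_i\E Q_i(t),\qquad Y(t)=\sum_i\E[p_i(t)Q_i(t)] .
\]

By (\ref{queue}), $Q_i(t+1)-Q_i(t)\ge B_0-\delta_i(t)-\mu_i(t)$. Multiply by $p_i(t)\in[1,2]$, sum over $i$, and use (\ref{value}) together with $B_0-2\kappa(t)=\eta J(t)$. This gives
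\begin{equation}\label{balance}
\sum_ip_i(t)\big(Q_i(t+1)-Q_i(t)\big)\ge N\eta J(t)-2\sum_i\delta_i(t)-\sum_{i\equiv\ell}\frac{s_i(t)}{W(t-1)}\big(W(t)-W(t-1)\big).
\end{equation}

We first bound the last sum, which is the only place where locality is used. Let $i\equiv\ell$. The users adjacent to helpers congruent to $0$ are at distance at least $2\ell-1>2r+1$ from helper $i$. The states of all other users are functions of $W(t-1)$ and $J(t)$. By Definition \ref{def:local}, on the event $J(t)=1$ the ratio $s_i(t)/W(t-1)$ equals an $\Fc_{t-1}$-measurable variable $S$, and $|S|\le1/6$ by Lemma \ref{lem:ring}(c). On the event $J(t)=0$ the increment of $W$ is zero. So by Lemma \ref{lem:ring}(a),
\begin{equation}\label{guess}
\E\Big[\frac{s_i(t)}{W(t-1)}\big(W(t)-W(t-1)\big)\Big]=\E\Big[S\,\E[W(t)-W(t-1)\mid\Fc_{t-1}]\Big]\le\frac\beta6 .
\end{equation}
There are $N/(2\ell)\le N/4$ such helpers.

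Next we bound the left side of (\ref{balance}). Its expectation equals
\[
Y(t+1)-Y(t)-\sum_i\E\big[(p_i(t+1)-p_i(t))\,Q_i(t+1)\big].
\]
Conditioning on $\Fc_t$ and using Lemma \ref{lem:ring}(a) again, this is at most $Y(t+1)-Y(t)+\beta q(t+1)$. Now take expectations in (\ref{balance}), apply (\ref{guess}), and sum over $t<n$:
\begin{equation}\label{total}
2\sum_{t<n}\sum_i\E\delta_i(t)\ge\frac{nN\eta\lambda}2-\frac{nN\beta}{24}-\beta\sum_{t=1}^nq(t)-Y(n).
\end{equation}

The last term is negligible. Indeed, $q(0)=0$ and $q$ increases by at most $N$ per slot, so
\begin{equation}\label{terminal}
\sum_{t=1}^nq(t)\ge\sum_{k\ge0}[q(n)-Nk]^+\ge\frac{q(n)^2}{2N}.
\end{equation}
Since $\overline Q<\infty$, it follows that $Y(n)\le2q(n)=O(\sqrt n)$.

The ring has $2N$ links, so $\limsup_n\frac1n\sum_{t=1}^nq(t)\le2NQ$. Divide (\ref{total}) by $2nN$, and use $\beta\le3\lambda/(2M^2)$, $Q\ge1$ and $M=960\ell Q$:
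\[
\liminf_{n\to\infty}\frac1{nN}\sum_{t<n}\sum_i\E\delta_i(t)\ge\frac{\eta\lambda}4-\beta\Big(Q+\frac1{48}\Big)\ge\frac\lambda{240\,\ell M}-\frac{2\lambda Q}{M^2}=\frac\lambda{480\,\ell M}=\frac{c_0\lambda}{\ell^2Q}.
\]
Each dropped chunk contributes $B_0=1/3$ to the sum, which gives the bound on the drop rate.

By Lemma \ref{lem:ring}(b), $\phi_j^{\rm opt}=\sum_i\phi_i(B_0)$ for every $T$ and $j$. Also
\[
\phi_i(B_0)-\phi_i(\overline D_i(n))\ge\sigma\big(B_0-\overline D_i(n)\big)=\frac\sigma n\sum_{t<n}\E\delta_i(t).
\]
Since $|\Hc|=N$, the bound on $\gap_T$ follows. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:unique}}\label{app:unique}

(a) Let all peak rates equal $B_0$, with two exceptions drawn independently across slots. With probability $\lambda/4$, all links $(i,i+1)$ with $i\equiv0$ have rate zero. With another probability $\lambda/4$, all links $(i,i)$ with $i\equiv0$ have rate zero. A state change requires an exception in one of two consecutive slots, so the change frequency is at most $\lambda$. One of the perfect matchings $\{(i,i)\}_i$ and $\{(i,i+1)\}_i$ is always intact, so the oracle drops no chunk.

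Consider users $1,\ldots,2\ell$. Under unique association each receives at most $B_0$ in a slot. In the first exceptional state, users $1,\ldots,\ell$ can be served only by helpers $1,\ldots,\ell$, so together they receive at most $B_0(\ell-1+x_{\ell,\ell})$. In the second, users $\ell+1,\ldots,2\ell$ can be served only by helpers $\ell,\ldots,2\ell-1$, so together they receive at most $B_0(\ell-1+x_{\ell,\ell+1})$.

Given the past and the seed, helper $\ell$ has the same view in all three states, and so it uses the same shares. The expected service of the $2\ell$ users therefore falls short of $2\ell B_0$ by at least
\[
\frac\lambda4B_0\,(2-x_{\ell,\ell}-x_{\ell,\ell+1})\ge\frac{\lambda B_0}4 .
\]
The same holds in every period of the ring. The expected number of bits requested in $n$ slots is at most the expected service plus $q(n)$, and $q(n)=O(\sqrt n)$ by (\ref{terminal}). Hence $\gap_T\ge\lambda B_0/(8\ell)=\lambda/(24\ell)$.

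(b) If $N\le r+1$, every helper learns the whole state in $r$ rounds, and Remark \ref{rem:central} applies. Otherwise, switch off the data transmissions of those helpers among $0,\ldots,N-1$ whose index is a multiple of $r+1$. There are at most $2N/(r+1)$ of them. The other helpers form arcs of at most $r$ helpers, and different arcs share no user.

In $r$ rounds, each helper of an arc learns the states of all users of that arc. The helpers of the arc then compute the same optimal solution of its one-slot problem. Each user requests the best level that fits its offered rate, so all queues stay at or below $1$, as in Remark \ref{rem:central}.

Take a global one-slot optimum and drop the chunks of the users adjacent to switched-off helpers. The result is feasible for the arcs, and by (\ref{norm}) it loses at most $2$ per switched-off helper. So the policy loses at most $4N/(r+1)$ in each slot, and Jensen's inequality gives $\gap_1\le4/(r+1)$. \hfill$\blacksquare$

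\end{document}
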